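# Universality and Attraction Basins of Jarratt-Like Iterations on Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study iterations without memory that are given by one finite, affine invariant formula in all dimensions. The formula uses values of the function and its derivative, linear combinations, products and inverses, and it is exact on linear equations. Newton's method, Jarratt's method and the sixth order Jarratt-like methods are examples. We prove that every such scheme is universal on quadratic systems: for every polynomial map $G$ there is a quadratic system, in sufficiently many unknowns, for which an iterate of the scheme is conjugate to $G$ on a superattracting invariant manifold. Hence no such scheme is generally convergent for quadratic systems of high dimension, whereas McMullen's obstruction in one unknown begins at degree four. An iterate of every scheme also has a wandering domain on some quadratic system, and infinitely many attracting cycles on another.

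**Keywords:** Jarratt-like methods; quadratic systems; general convergence; basins of attraction; wandering domains

**MSC:** 65H10; 37N30; 37F80

## 1. Introduction

Let $H$ be a differentiable map between Banach spaces, and consider the equation

$$H(x)=0. \tag{1}$$

A solution is *regular* if $H'$ is invertible there. Regular solutions are usually computed by Newton's method $N(x)=x-H'(x)^{-1}H(x)$ or by a multistep refinement of it. Jarratt's method [1] leads to the family

$$y=x-\tfrac23J^{-1}H(x),\qqu z=x-W_1(T)J^{-1}H(x),\qquad M_H(x)=z-W_2(T)J^{-1}H(z), \tag{2}$$

where $J=H'(x)$ and $T=J^{-1}H'(y)$. The weights are rational functions with $W_1(1)=W_2(1)=1$ and $W_1'(1)=-3/4$. Three sixth order members were proposed by Alzahrani et al. [2]. With $\eta=(1+t)^{-1}$, they all have $W_2(t)=6\eta-2$, and

- **Method-I:** $W_1(t)=12\eta^2-9\eta+\frac52$;
- **Method-II:** $W_1(t)=9\eta+\frac{3}{2\eta}-\frac{13}{2}$;
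- **Method-III:** $W_1(t)=(3t+1)/(6t-2)$.

Sharma, Kumar and Argyros [3] obtained convergence balls for these methods in Banach spaces. To separate stable from unstable members, they drew attraction basins for $z^2-1$ and three other scalar polynomials. Scalar quadratics are the customary first test (see [4]), although the methods are meant for systems. We ask whether any method can pass the same test on quadratic *systems*, and what may happen outside the basins of the solutions.

Following Smale [5] and McMullen [6], a method is *generally convergent* on a class of equations if it converges to a solution for an open dense set of pairs (equation, starting point). In one unknown, generally convergent rational algorithms exist in degrees two and three, and none exists in degree four or higher [6]. They exist in every degree if complex conjugation is allowed [7].

In several unknowns, particular methods have been examined. Hubbard and Papadopol [8] studied Newton's method for two quadratic equations. The Weierstrass and Ehrlich–Aberth methods are not generally convergent [9,10], and it is asked in [9] whether a theorem like McMullen's holds in several variables. We prove one for all methods given by a dimension-independent, affine invariant rational formula. It applies already in degree two, and it follows from a universality theorem (Theorem 1). One cannot obtain it by rewriting a scalar equation as a quadratic system, since such a lifting changes the iteration [11].

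As a motivating example, take the ring of equations $x_i=x_{i-1}^2$, $i\in\mathbb Z/4$, with unit vectors $\mathbf e_i$. Method-III maps $a\mathbf e_i$ to $a^8\mathbf e_{i+3}$. So it carries a number around the ring and transforms it on the way. The cycle through $\mathbf e_0$ is unstable and would not appear in a picture of the basins. We shall make such a motion superattracting, program it, and do so for an arbitrary scheme.

Three ideas are borrowed. Modifying an equation in a way that the evaluations cannot detect is the basic device of the theory of maximal order [12]. Expanding a method in a free algebra of trees goes back to Butcher [13]. Universality of a class of quadratic equations was shown, for differential equations and by other means, by Tao [14].

Section 2 defines the class of methods and proves the main theorem. Section 3 gives explicit examples. Section 4 draws the consequences for attraction basins, and Section 5 concludes.

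## 2. Universality Analysis

A *quadratic system* is a polynomial map of degree at most two from a complex affine space to a complex vector space of the same finite dimension. We describe systems by listing equations, where $a=b$ stands for the component $a-b$.

### 2.1. Schemes and Their Runs

**Definition 1.** A *scheme* is a finite list of instructions, the same for all $H$ and all dimensions. Starting from a point $x$, with $J=H'(x)$, it builds vectors, operators and *nodes* $y_0=x,y_1,\dots,y_{\nu-1}$ as follows.

1. Evaluation at $y_i$ provides the vector $J^{-1}H(y_i)$ and the operator $J^{-1}H'(y_i)$.
2. One may form linear combinations, with constant coefficients, of vectors or of operators. One may multiply operators, invert an operator, or apply an operator to a vector.
3. Each new node, and the output $M_H(x)$, is $x$ plus a vector already built.

The execution from $x$ is called a *run*. It is *defined* if all its inverses exist. We require that for the scalar equation $H(x)=x$ the run is defined and has output $0$.

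Every method (2) is a scheme, and so is every composition of schemes. For quadratic $H$, the operators $H''(v,\cdot)$ and $\int_0^1H'(a+t(b-a))\,dt$ are linear combinations of Jacobians. Hence affine invariant rational formulas involving these operators are covered too.

For $H(x)=x$, each operator of a scheme is a constant, which we call its *linear value*. At a regular zero of any $H$, all vectors vanish and each operator is its linear value times $I$. So the run is defined there, and $M_H$ is holomorphic nearby.

We need to keep track of the vectors on which Jacobians act. For each instruction applying $R$ to $v$, record the pair $(R,v)$ and continue recursively:

- if $R=\alpha R_1+\beta R_2$, record $(R_1,v)$ and $(R_2,v)$;
- if $R=R_1R_2$, record $(R_2,v)$ and $(R_1,R_2v)$;
- if $R=R_1^{-1}$, record $(R_1,Rv)$.

The *traced vectors* are the vectors built by the scheme, together with $v$ and $Rv$ for all recorded pairs. An affine function *rests* during a run if its linear part vanishes on all traced vectors. It then has the same value at all nodes and at the output.

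**Lemma 1.**

*(a) A run is unchanged by row operations $H\mapsto AH$ with $A$ constant and invertible. It commutes with affine changes of variables.*

*(b) A run is unchanged if we add to an equation a product of two affine functions that both vanish at all nodes. We call such a product invisible. If both vanish at $y_0,\dots,y_{j-1}$, the nodes $y_0,\dots,y_j$ are unchanged.*

*(c) Let $H(x',x'')=(H_1(x'),H_2(x',x''))$, where $H_1$ has as many equations as unknowns. The $x'$-components of a run form the run of $H_1$. In particular, the output satisfies every affine equation of a system.*

*(d) In (c), if $x'$ is a regular zero of $H_1$, then $x'$ rests. The run is then that of $H_2(x',\cdot)$, and it is defined when the latter is.*

*(e) In (c), suppose that the run of $H_1$ is defined and that $\partial H_2/\partial x''$ is unit lower triangular whenever $x'$ is one of its nodes. Then the run of $H$ is defined for all $x''$ and is polynomial in $x''$.*

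**Proof.** Parts (a) and (b) follow from the definition. In (c)–(e) all operators are block triangular, and each diagonal block is obtained by applying the instructions to the corresponding blocks of the Jacobians. In (d) the first block is the linear value times $I$, so all traced vectors have zero $x'$-component. In (e) the second block is triangular with the linear value on its diagonal, and linear values that are inverted are nonzero. □

Let $D$ be a quadratic map. We call it *inert* for a run if $D(y)=0$ and $D'(y)v=0$ for all nodes $y$ and traced vectors $v$. For runs starting at $x+O(\epsilon)$, we call it *negligible* if these quantities are $O(\epsilon^2)$.

If $\phi$ rests at $0$ in the run from $x$, then $\phi\psi$ is inert for every affine $\psi$. If $\psi$ also rests at $0$, then $\phi\psi$ is negligible.

**Lemma 2.** *Suppose that the runs of $H$ and $H+D$ from $x$ are defined.*

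*(a) If $D$ is inert for the run of $H$, the two runs have the same nodes, traced vectors and output. If $D$ is negligible, these differ by $O(\epsilon^2)$. If the conditions on $D$ hold only at $y_0,\dots,y_{j-1}$, the conclusion holds for $y_0,\dots,y_j$.*

*(b) If $H''(v,w)=0$ for every traced vector $w$ of the run from $x$, then $M_H'(x)v=0$. If $H''(v,\cdot)=0$, then $M_H(x+v)=M_H(x)$.*

**Proof.** (a) Mark the second run by tildes. We use induction along the instructions, and show also that $\tilde Rv-Rv=O(\epsilon^2)$ for each recorded pair $(R,v)$ of the first run. For $w=J^{-1}H'(y)v$ we have

$$\tilde Jw-(H+D)'(\tilde y)v=D'(x)w-D'(y)v+O(\epsilon^2)=O(\epsilon^2).$$

The vector $J^{-1}H(y)$ is treated in the same way. Sums and products are immediate. For $w=R_1^{-1}v$, use $\tilde R_1^{-1}v-w=\tilde R_1^{-1}(R_1w-\tilde R_1w)$. In the inert case all error terms vanish.

(b) Consider the system $(H(x'+sv),s)$, started at $(x,\epsilon)$. By Lemma 1(a,c), its output is $(M_H(x+\epsilon v),0)$. A row operation turns its first component into

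$$H(x')+sH''(v,x'-x)+\tfrac12s^2H''(v,v).$$

The last two terms are negligible for the run of $(H(x'),s)$, and they vanish if $H''(v,\cdot)=0$. □

In particular, $M_H'$ vanishes at regular zeros.

**Lemma 3.** *Append equations $s_j=\phi\,s_{j-1}$, $1\le j\le\ell$, to a system with a defined run, where $\phi$ and $s_0$ are affine functions of the old unknowns. Suppose that $\phi$ vanishes at all nodes and that $s_1,\dots,s_\ell$ start at $0$.*

*(a) For $j\ge\nu$, the product $\phi s_j$ is invisible.*

*(b) Suppose also that all $s_j$, $j\ge0$, rest at $0$. Perturb the start by $O(\epsilon)$, keeping $s_j=O(\epsilon^2)$ for $j\ge1$. Then $\phi s_j$ is negligible for $j\ge\nu$.*

**Proof.** (a) We show by induction that $s_j$ vanishes at the first $j$ nodes. If it does, Lemma 1(b) lets us replace the next equation by $s_{j+1}=0$ without changing the first $j+1$ nodes. Under that equation, the values of $s_{j+1}$ at the nodes are fixed multiples of its starting value.

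(b) At a node $y$ where $s_j=O(\epsilon^2)$, the product $\phi s_j$ satisfies the conditions for negligibility. Indeed, $\phi(y)=O(\epsilon)$, and the linear part of $s_j$ is $O(\epsilon)$ on traced vectors. So the same induction, with Lemma 2(a), gives $s_j=O(\epsilon^2)$ at the first $j$ nodes. □

### 2.2. Jumps

**Definition 2.** A *jump* of a scheme consists of a quadratic system $F:V\to V$ with $F'(0)=I$ and a linear functional $\gamma$ on $V$, such that:

- the run from $0$ is defined, and its output $\Delta$ is a regular zero of $F$;
- $\gamma$ vanishes at all nodes, and $\gamma(\Delta)=1$.

Thus the coordinate $\gamma$ changes without any evaluation detecting it. Every method (2) has a jump (Example 1).

To treat all schemes we use the reflection $\sigma(x)=2N(x)-x$. For quadratic $H$, the relation $N(x)=q$ reads $H(q)=\frac12H''(x-q,x-q)$. Therefore $N\circ\sigma=N$, and $\sigma$ is a holomorphic involution of the open set where $H'(x)$ and $H'(\sigma(x))$ are invertible.

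Call two schemes *equivalent*, written $\sim$, if they define the same rational map for every quadratic system with a regular zero. Note that $\sigma\circ M$ and $M\circ\sigma$ are schemes whenever $M$ is.

**Lemma 4.** *For every scheme $M$ there is a scheme $\tilde M$ with a jump such that one of the following holds:*

*(i) $M\sim\tilde M$;*

*(ii) $M^\kappa\sim\sigma\circ\tilde M\circ\sigma$ with $\kappa\in\{1,2\}$, and $\tilde M$ inverts $J^{-1}H'(\sigma(x))$ in each run.*

**Proof.** Let $\mathcal A$ be the algebra of formal series without constant term in one symbol $u$, with a free commutative nonassociative product. Let $\mathcal A_d$ be its truncation at degree $d$, and put

$$F_0(v)=u+v+\tfrac12\,v\cdot v .$$

On $\mathcal A_d$ the derivative of $F_0$ is unit triangular, so every run is defined. The runs from $0$ are compatible with truncation. They define *formal nodes* and a *formal output* $\Delta=-u+\cdots$ in $\mathcal A$.

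Substituting $J^{-1}H(x)$ for $u$ and $J^{-1}H''$ for the product gives the Taylor series of $M_H(x)-x$ in powers of $J^{-1}H(x)$. Hence schemes with the same formal output agree near regular zeros and are equivalent.

Among the schemes equivalent to $M$ or to $\sigma M\sigma$, choose $\tilde M$ with the fewest nodes. Let $E$ be the span of its formal nodes and $\Delta$ its formal output. We claim that

$$\Delta\notin E,\qquad \sigma(\Delta)\notin E. \tag{3}$$

If $\Delta\in E$, the output can be formed before the last evaluation, which contradicts minimality.

If $\sigma(\Delta)\in E$, then for the same reason $\sigma\tilde M$ is equivalent to a scheme $M_1$ with fewer nodes. So $\sigma\tilde M\sigma\sim M_1\sigma$, and it suffices to realize $M_1\sigma$ with no more nodes than $M_1$. If all formal nodes of $M_1$ vanish, then $M_1\sim N$ and $M_1\sigma\sim N$. Otherwise its first nonzero formal node is a multiple of $u$. When $M_1$ starts from $\sigma(x)$, its first two distinct nodes then lie on the line through $x$ and $\sigma(x)$, because $N\sigma=N$. The values of $H$ and $H'$ at these nodes are fixed linear combinations of the values at $x$ and $\sigma(x)$. So we may evaluate at $x$ and $\sigma(x)$ instead. This contradicts minimality and proves (3).

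Suppose that $\tilde M\sim\sigma M\sigma$. If $\tilde M$ has a nonzero formal node, it can form and invert $J^{-1}H'(\sigma(x))$ without a new node, and we add this instruction. Otherwise $\tilde M\sim N$. In that case we first replace $\tilde M$ by $N^2$ and take $\kappa=2$. Then (3) still holds, since $E=\mathbb Cu$ and both $\Delta$ and $\sigma(\Delta)$ contain the term $-\frac12u\cdot u$.

For large $d$, (3) holds in $V=\mathcal A_d$. Choose $\gamma$ vanishing on $E$ with $\gamma(\Delta)=1$ and $\gamma(\sigma(\Delta))\ne0$. Put $F=F_0-\gamma^2F_0(\Delta)$. The added term is invisible, and $F(\Delta)=0$. Finally,

$$\det F'(\Delta)=1-2\gamma\big(F_0'(\Delta)^{-1}F_0(\Delta)\big)=\gamma(\sigma(\Delta))\ne0 .\qquad\square$$

### 2.3. A Superattracting Clock

Step $k$ of an orbit is the run leading from time $k$ to time $k+1$.

**Proposition 1.** *Let $M$ have $\nu$ nodes and a jump on $V$. Let $p\ge4$ and $L=3p$. There are a quadratic system in $p(3\dim V-1)+2(\nu+3)$ unknowns, a cycle $(\xi_k)_{k\in\mathbb Z/L}$ of period $L$ along which all runs are defined, and affine functions $h_k$ with these properties:*

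*(i) $(M^4)'(\xi_k)=0$ for some $k$.*

*(ii) The function $h_k$ equals $1$ at all nodes of steps $k+1,\dots,k+p$, and $0$ at all nodes of the other steps. It rests in every step except $k$ and $k+p$.*

**Proof.** We join three jumps into a triangle, couple $p$ triangles in a ring, and then modify one link to remove the instability.

*Part 1: a cell.* Put $u=F(0)\ne0$ and $V^\circ=\ker\gamma$. Indices $i$ are taken modulo $3$. The state of a cell is

$$z=(g_0,g_1,g_2,t_0,t_1,t_2),\qquad g_0+g_1+g_2=1,\quad t_i\in V^\circ .$$

Let $a_i$ be the state with $g_i=1$ and all other entries zero. Embed $V$ affinely by

$$\alpha_i(v):\quad g_i=1-\gamma(v),\quad g_{i+1}=\gamma(v),\quad t_i=v-\gamma(v)\Delta,$$

with the other entries zero. Then $\alpha_i(0)=a_i$ and $\alpha_i(\Delta)=a_{i+1}$. Let $V_i$ be the image of the linear part of $\alpha_i$.

Let $Y=V^3/\mathbb C(u,u,u)$, with the three natural injections $\iota_i:V\to Y$. Both $Y$ and the cell have dimension $3\dim V-1$. Since $\sum_i\iota_iu=0$, we can choose $w_i\in Y$ with $w_i-w_{i+1}=\iota_iu$.

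Let $\Phi_0(g)$ be the quadratic map on the plane of the $g_i$ that equals $w_{i+1}+\iota_iF(s\Delta)$ at $a_i+s(a_{i+1}-a_i)$. It exists because these data agree at the three vertices. Choose an isomorphism $S$ of $V^\circ$ onto a complement of $\mathbb Cu$ in $V$, and set

$$\Phi(z)=\Phi_0(g)+\sum_i\iota_i\big[F(g_{i+1}\Delta+t_i)-F(g_{i+1}\Delta)+g_{i+2}(St_i-t_i)\big].$$

Then

$$\Phi\circ\alpha_i=w_{i+1}+\iota_iF,\qquad \Phi(a_i)=w_i. \tag{4}$$

The derivative $\Phi'(a_i)$ maps $V_i$ onto $\iota_iV$. It maps $V_{i-1}$ onto $\iota_{i-1}V$, since $\Delta$ is a regular zero. It maps the $t_{i+1}$-directions onto $\iota_{i+1}SV^\circ$. These images span $Y$, so $\Phi'(a_i)$ is invertible.

*Part 2: the ring.* Put $q_i=g_i^2+2g_ig_{i+1}$, so that $q_0+q_1+q_2=1$. At $a_i$ we have

$$q_i=1,\quad q_{i\pm1}=0,\qquad dq_{i+1}=0,\quad dq_{i-1}=-dq_i=2\,dg_{i-1}. \tag{5}$$

Take cells $z^0,\dots,z^{p-1}$ with the equations

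$$\Phi(z^c)=\sum_iq_i(z^{c-1})\,w_i\quad(c\ge1),\qquad \Phi(z^0)=\sum_iq_i(z^{p-1})\,w_{i+1}. \tag{6}$$

At time $k=ip+c$, where $0\le c<p$, place the cells $0,\dots,c-1$ at $a_{i+1}$ and the others at $a_i$. All equations then hold except that of cell $c$, whose residual is $\iota_iu$.

The Jacobian at this state is invertible. Let $v$ lie in its kernel. By (5), the preceding cell contributes a multiple of $\iota_iu$ to the linearized equation of cell $c$. Hence $v^c\in V_i$. Since $dg_{i-1}$ vanishes on $V_i$, cell $c$ contributes nothing to the next equation. So $v^{c+1}=0$, and going around the ring gives $v=0$.

Expand (6) at this state. In a cell at $a_j$, use the coordinates $g_{j+1},g_{j+2},t_0,t_1,t_2$. In the equation of cell $c$, keep the term in $(g^c_{i+1})^2$ and the terms containing $t^c_i$; their values lie in $\iota_iV$. Discard all other quadratic terms of the system.

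After multiplication by the inverse Jacobian, what remains has the form $v+\Psi(v)$, where $\Psi$ takes values in the subspace $V_i$ of cell $c$. By (4), its restriction to that subspace is $F$. By Lemma 1(d), its run is the jump inside that subspace. At the nodes all coordinates except $t^c_i$ vanish, so the discarded terms are invisible. We conclude:

(R) *In step $k=ip+c$, cell $c$ moves from $a_i$ to $a_{i+1}$. All traced vectors lie in its subspace $V_i$, and every coordinate $g$ is constant on the nodes.*

In particular, the functions $h_{ip+c}=g_{i+1}(z^c)$ satisfy (ii).

*Part 3: the modified link.* The right side of the equation of cell $1$ is

$$w_0+q_1(z^0)(w_1-w_0)+q_2(z^0)(w_2-w_0).$$

Consider the two pairs

$$(q,\mu)=\big(q_1(z^0),\,1-g_0(z^0)\big),\qquad (q,\mu)=\big(q_2(z^0),\,1-g_0(z^3)\big).$$

For each pair, introduce a *chain* of unknowns $\rho_0,\dots,\rho_{\nu+2}$ with equations

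$$\rho_0=q,\qquad \rho_{j+1}=\mu\rho_j, \tag{7}$$

and replace $q$ in the equation of cell $1$ by

$$\omega=(\nu+2)\rho_{\nu+1}-(\nu+1)\rho_{\nu+2}.$$

This is the required system. The state $\xi_k$ consists of the ring state at time $k$, with all unknowns of each chain equal to the value of its $q$ at time $k-1$.

Let $\bar q,\bar\mu\in\{0,1\}$ be the values of $q,\mu$ at time $k$. The first $q$ equals $1$ at times $1,\dots,p$, and its $\mu$ rests at $1$ in the steps $1,\dots,p+1$ of (R). The second $q$ equals $1$ at times $p+1,\dots,2p$, and its $\mu$ rests at $1$ in steps $4,\dots,2p+1$. So, for each chain and each $k$, one of two cases holds:

- (A) $q=0$ at times $k-1$ and $k$;
- (B) $\mu$ rests at $1$ in step $k$.

Row operations with (7) replace $\omega$ by $\bar\mu q+(\mu-\bar\mu)\lambda$, where

$$\lambda=(\nu+2)\rho_\nu-(\nu+1)\rho_{\nu+1}\quad(\bar\mu=0),\qquad \lambda=\sum_{j\le\nu}(\rho_j-\rho_{\nu+1})\quad(\bar\mu=1). \tag{8}$$

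The *model* for step $k$ is obtained by deleting the two terms $(\mu-\bar\mu)\lambda$. It consists of a closed ring system followed by the chains.

The ring of the model is (6) with each of the two functions $q$ replaced by $\bar\mu q$. This does not change the values at time $k$. The first $\bar\mu$ vanishes only when cell $0$ is at $a_0$, and the second only when it is at $a_0$ or $a_1$. By (5), the derivative of the right side for cell $1$ is therefore unchanged or becomes zero. The argument of Part 2 applies, and (R) holds for the model. Its full run is defined by Lemma 1(e).

Compare (7) with the affine equations $\rho_0=\bar q$, $\rho_{j+1}=\bar\mu\rho_j$. For the latter, all $\rho_j$ rest at $0$ in case (A). In case (B), their differences rest at $0$. In both cases they end at $\bar q$. The term $q-\bar q$ is inert by (5) and (R). The terms $(\mu-\bar\mu)\rho_j$ are inert because one factor rests at $0$. By Lemma 2(a), the chains of the model behave in the same way.

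Thus $\lambda$ rests at $0$, and the deleted terms are invisible. The true run from $\xi_k$ is defined, coincides with that of the model, and ends at $\xi_{k+1}$. Moreover, $(\mu-\bar\mu)\lambda$ is negligible in every step in which $\mu$ rests.

*Part 4: the derivative.* Perturb $\xi_{-1}$ by $O(\epsilon)$ and follow four steps.

In step $-1$, the function $\mu$ and the unknowns $\rho_j$ of the first chain rest at $0$. So its terms $\mu\rho_j$ are both invisible and negligible. Deleting them shows that $\rho_j=O(\epsilon^2)$ at time $0$ for $j\ge1$.

In step $0$, both $\bar\mu$ vanish. For the first chain, $\mu\lambda$ is negligible by Lemma 3(b) and (8). For the second chain, $\mu$ rests. So we may use the model, in which cells $1,\dots,p-1$ form a closed system and start within $O(\epsilon)$ of a regular zero. Their errors at time $1$ are $O(\epsilon^2)$.

In step $1$, both functions $\mu$ rest, and we may again use the model. The first order error of its ring lies in cell $0$, while the traced vectors lie in cell $1$. The ring has no products of coordinates of different cells. By Lemma 2(b), all cells have errors $O(\epsilon^2)$ at time $2$.

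In step $2$, the first order error lies in the chain unknowns. These enter quadratic terms only through $\mu\rho_j$, and both functions $\mu$ rest. Lemma 2(b) now gives $(M^4)'(\xi_{-1})=0$. □

### 2.4. Switches and the Main Theorem

The clock allows one fixed quadratic system to act as a different system in each step. Let $h$ be one of the functions $h_k$, and let $\bar h\in\{0,1\}$ be its value at the nodes of the current step. We wish to impose the time-dependent equation

$$\eta=\bar h\,\eta' \tag{9}$$

on two further unknowns. Choose a polynomial $b(s)=\sum_{j\le\ell}b_js^j$ with $b\equiv0 \pmod{s^{\nu+1}}$ and $b\equiv1\pmod{(s-1)^{\nu+1}}$. The *switch* for (9) consists of new unknowns $s_1,\dots,s_\ell$ and the equations

$$s_j=h\,s_{j-1}\quad(s_0=\eta'),\qquad \eta=\sum_jb_js_j. \tag{10}$$

**Lemma 5.** *Consider a system, called ideal, with one equation for each unknown. Each equation is of the form (9) or sets its unknown equal to a quadratic polynomial in the others. Suppose that in each step the unknowns can be ordered so that each depends only on earlier ones. Replace every equation (9) by a switch, append the result to the clock, and start the clock on its cycle. Then:*

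*(a) All runs are defined and are polynomial in the starting values of the appended unknowns.*

*(b) From the second step on, the ideal unknowns follow the runs of the ideal system. In each such step, the final values of the switch unknowns are polynomial functions of the ideal unknowns at the start of that step.*

**Proof.** Put $\tilde s_j=\sum_i\binom ji(-\bar h)^{j-i}s_i$, and let $\tilde b_j$ be the Taylor coefficients of $b$ at $\bar h$. Then $\tilde b_0=\bar h$ and $\tilde b_1=\dots=\tilde b_\nu=0$. Row operations turn (10) into

$$\tilde s_j=(h-\bar h)\tilde s_{j-1},\qquad \eta=\bar h\eta'+(h-\bar h)\sum_{j\ge\nu}\tilde b_{j+1}\tilde s_j. \tag{11}$$

Since $h=\bar h$ at all nodes, Lemma 1(e) gives (a). It also shows that the runs remain defined when terms containing $h-\bar h$ are deleted.

If $h$ rests in a step, all these terms are inert. Then $\eta$ obeys (9), and $\tilde s_1,\dots,\tilde s_\ell$ end at $0$.

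If $h$ does not rest, it rested in the preceding step, with the same $\bar h$. So, unless this is the first step, $\tilde s_1,\dots,\tilde s_\ell$ start at $0$. Apply Lemma 3(a) to the system with the last term of (11) deleted from every switch. It shows that this term is invisible.

Lemma 2(a) now gives (b). □

**Theorem 1.** *Let $M$ be a scheme and $G:\mathbb C^m\to\mathbb C^m$ a polynomial map. There exist integers $n,L\ge1$, a quadratic system $H$ on $\mathbb C^n$ with a regular zero, a holomorphic map $e:\mathbb C^m\to\mathbb C^n$, and a holomorphic left inverse $\pi$ of $e$ defined near $\Gamma=e(\mathbb C^m)$, such that the rational map $f=M_H^L$ has these properties:*

*(i) $\Gamma$ contains no zero of $H$. Near each point of $\Gamma$, the map $f$ is holomorphic, jointly in $x$ and the coefficients of $H$.*

*(ii) $f\circ e=e\circ G$.*

*(iii) Near each point of $\Gamma$, $\operatorname{dist}(f^2(x),\Gamma)\le C\operatorname{dist}(x,\Gamma)^2$ for some constant $C$.*

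*If $M$ has a jump, then $e$ and $\pi$ are polynomial, and all runs along orbits starting in $\Gamma$ are defined.*

**Proof.** Suppose first that $M$ has a jump.

*Computing a power in one step.* For the scalar equation $x-x^2=0$, the rational function $M$ fixes $0$ and $1$, so it is not constant. Hence $M(x)=\beta x^r+O(x^{r+1})$ with $\beta\ne0$ and $r\ge2$. The same equation in the algebra $\tau\mathbb C[\tau]/(\tau^{r+1})$ is the system

$$X_1=0,\qquad X_j=\sum_{0<i<j}X_iX_{j-i}\quad(2\le j\le r). \tag{12}$$

Its run is the scalar run with $x=\sum_jX_j\tau^j$. So it maps $(a,0,\dots,0)$ to $(0,\dots,0,\beta a^r)$.

*The program.* By adjoining one monomial at a time and padding with identity maps, write

$$G=Q_{L-1}\circ\dots\circ Q_0,\qquad Q_k:\mathbb C^{m_k}\to\mathbb C^{m_{k+1}},\quad \deg Q_k\le2 .$$

Here $L=3p$ with $p\ge4$, and the first two and last three factors are identities.

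The $r$-th powers of affine functions span the polynomials of degree at most $r$. So there are injective affine maps $E_k:\mathbb C^{m_k}\to\mathbb C^{n_k}$ and linear maps $R_k$ with

$$R_k\big(\beta E_k(z)^r\big)=Q_k(z),$$

where powers are taken entrywise. Put $A^k=E_{k+1}\circ R_k$, with $k\in\mathbb Z/L$.

Take the clock of Proposition 1, indexed so that $(M^4)'(\xi_1)=0$. The product $\chi_k=\bar h_{k-1}\bar h_{k-p}$ equals $1$ in step $k$ and $0$ in all other steps. For $k\in\mathbb Z/L$, $l\le n_k$ and $j\le r$, introduce unknowns $X^k_{l,j}$ with equations

$$X^k_{l,j}=\chi_k\sum_{0<i<j}X^k_{l,i}X^k_{l,j-i}\quad(j\ge2),\qquad X^{k+1}_{l,1}=\chi_k\,A^k_l\big(X^k_{1,r},\dots,X^k_{n_k,r}\big). \tag{13}$$

Write each equation $X=\bar h\bar h'P$ in (13) as three equations:

$$\eta''=P,\qquad \eta'=\bar h\eta'',\qquad X=\bar h'\eta'.$$

This is an ideal system as in Lemma 5. The unknowns $\eta',\eta''$ enter it only linearly, so their starting values have no effect, by Lemma 2(b). Row operations recover (13) as a closed subsystem.

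Say that the *content* at time $k$ is $z$ if $(X^k_{l,1})_l=E_k(z)$ and $X^k_{l,j}=0$ for $j\ge2$. The output of a run satisfies all affine equations. Hence, after any step of the ideal system, the state has a content. By (12), content $z$ at time $k$ gives content $Q_k(z)$ at time $k+1$. It also determines all the unknowns $X$ at time $k+1$, since the remaining ones end at $0$. It therefore determines all ideal unknowns at time $k+2$. By Lemma 5, it determines the whole state at time $k+3$.

Let $\hat H$ be the clock together with the switched version of (13), and let $\Sigma$ be the affine subspace on which the clock equals $\xi_0$. For $x\in\Sigma$, let $\pi(x)$ be the content at time $2$. It is polynomial in $x$, by Lemma 5.

Let $e(z)\in\Sigma$ be the state reached at time $L$ from the following state at time $L-3$: the content is $z$, all other ideal unknowns vanish, and $\tilde s_j=0$ for $j\ge1$ in every switch. All steps from that state follow the ideal system, by the proof of Lemma 5. Consequently,

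$$\pi\circ e=\mathrm{id},\qquad M_{\hat H}^L=e\circ G\circ\pi\quad\text{on }\Sigma. \tag{14}$$

*A regular zero.* Add one unknown $\theta$ and define

$$H(\theta,x)=\Big(\theta-\theta^2,\ \hat H(x)+\theta\big(x-\hat H(0)-\hat H'(0)x\big)\Big).$$

Then $(1,0)$ is a regular zero. On $\theta=0$ the runs are those of $\hat H$, by Lemma 1(d). Identify $\Sigma$ with $\{0\}\times\Sigma$, and extend $\pi$ by ignoring $\theta$ and the clock.

Property (ii) follows from (14). Property (i) holds because the runs are defined and the clock moves.

To prove (iii), let $x$ lie at distance $\epsilon$ from $\Gamma$. After step $0$ we have $\theta=O(\epsilon^2)$. Steps $1$ to $4$ then reduce the error of the clock to $O(\epsilon^2)$. So $f(x)$ is within $O(\epsilon^2)$ of $\Sigma$. Since $f(\Sigma)\subset\Gamma$, property (iii) follows.

*General schemes.* Apply the construction to the scheme $\tilde M$ of Lemma 4. Case (i) of that lemma needs nothing more. In case (ii), $\sigma$ is a holomorphic involution of an open set containing $\Gamma$, and it fixes the zeros of $H$ in that set. Also $M_H^{\kappa L}=\sigma\tilde M_H^L\sigma$, both for $H$ and for nearby systems, since these still have a regular zero. Replace $L,e,\pi$ by $\kappa L,\ \sigma\circ e,\ \pi\circ\sigma$. □

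**Remark 1.**

(a) The dimension $n$ depends on the scheme and on $G$. We do not try to minimize it.

(b) The theorem concerns schemes in the sense of Definition 1. It makes no claim about methods using norms, line searches or memory, or about formulas designed for one fixed dimension.

(c) The derivative of $H$ is globally Lipschitz, and $H$ has a regular zero. So local convergence theorems such as those of [3] apply at that zero.

## 3. Examples

**Example 1.** *All methods (2) have a common jump.* Let

$$F(v)=(v_1-1,\ v_2-v_1^2,\ v_3-v_2^2),\qquad x=0 .$$

Then $y=(\frac23,0,0)$ and $T=I-\frac43E_{21}$, where $E_{21}$ is a matrix unit. Since $E_{21}^2=0$, we get $W_1(T)=I+E_{21}$ and $z=(1,1,0)$. Now $F(z)=(0,0,-1)$, and $W_2(T)$ fixes this vector. The output is the regular zero $\Delta=(1,1,1)$. The functional $\gamma(v)=v_3$ vanishes at $x$, $y$ and $z$.

Jarratt's method has a jump given by the first two equations, with $\gamma=v_2$. Newton's method has a jump given by the first equation, with $\gamma=v_1$.

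**Example 2.** *One system on which the whole family fails.* Use Proposition 1 with the jump of Example 1, $\nu=3$, $p=4$ and $S(t_1,t_2,0)=(0,t_1,t_2)$. The construction does not involve $W_1$ or $W_2$. Add the unknown $\theta$ as in the proof of Theorem 1.

The result is a quadratic system with rational coefficients in $4\cdot8+12+1=45$ unknowns. It has a regular zero. It also has a cycle of period $12$, with all multipliers zero, for every method (2) simultaneously. In particular, this holds for Methods I, II and III.

**Example 3.** For Newton's method we have $V=\mathbb C$, and $\Phi=\sum_ig_iw_i$ is affine. The ring (6) becomes

$$g^c_i=q_i(g^{c-1})\quad(c\ge1),\qquad g^0_{i+1}=q_i(g^{p-1}).$$

The modified link uses $\omega=3\rho_2-2\rho_3$. With $p=4$, the clock has $16$ unknowns.

## 4. Basins of Attraction

We first settle the question of stable members.

**Theorem 2.** *For every scheme $M$ there is an integer $n_0$ such that $M$ is not generally convergent for quadratic systems in any number $n\ge n_0$ of unknowns. More precisely, it fails to converge to a zero on a nonempty open set of pairs $(H,x)$. For all methods (2) one may take $n_0=45$.*

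**Proof.** Apply Theorem 1 with $G=0$. By (ii) and (iii), the point $e(0)$ is a fixed point of $f$ with nilpotent derivative. It is not a zero of $H$. By (i), an attracting fixed point that is not a zero persists for all nearby systems, and it attracts a fixed neighborhood of $e(0)$. Appending equations $x_j=0$ raises the dimension. The last claim follows in the same way from Example 2. □

Degree two is the lowest possible, since a scheme solves regular linear systems in one step.

For a rational map of one variable of degree at least two, there are only finitely many attracting cycles (see [15]), and no Fatou component wanders [16]. These two facts are the basis for reading scalar pictures of basins. Both fail for polynomial maps of $\mathbb C^2$, and the first wandering domain of such a map was found in [17]. We use the following results.

- Buzzard [18]: some polynomial automorphism of $\mathbb C^2$ has infinitely many attracting cycles.
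- Berger and Biebler [19]: some polynomial automorphism $G$ of $\mathbb C^2$ has a Fatou component $U$ whose images $G^j(U)$ are pairwise distinct. For every compact $B\subset U$, the set $\bigcup_{j\ge0}G^j(B)$ is bounded and $\operatorname{diam}G^j(B)\to0$.

The *Fatou set* of a rational map of $\mathbb C^n$ consists of the points near which all iterates are holomorphic maps into $\mathbb P^n$ and form a normal family. The map has a *wandering domain* if some orbit lies in the Fatou set and visits pairwise distinct components of it.

**Theorem 3.** *Let $M$ be a scheme.*

*(a) There is a quadratic system with a regular zero for which an iterate of $M_H$ has infinitely many attracting cycles.*

*(b) There is a quadratic system with a regular zero for which an iterate of $M_H$ has a wandering domain.*

*If $M$ has a jump, as Newton's method, Jarratt's method and all methods (2) do, then both statements hold for $M_H$ itself.*

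**Proof.** (a) Apply Theorem 1 to Buzzard's map. By (ii) and (iii), each attracting cycle of $G$ gives an attracting cycle of $f$ on $\Gamma$, whose additional multipliers are zero.

(b) Apply Theorem 1 to the map of Berger and Biebler. We must show that the components $G^j(U)$ give rise to Fatou components of $f$ that do not merge off $\Gamma$.

Let $B\subset U$ be a closed ball with center $z$, and let $K$ be the closure of $\bigcup_jG^j(B)$. Let $\Lambda\ge1$ be a Lipschitz constant of $G^{-1}$ on a large ball containing $K$. Fix a sufficiently small neighborhood $\mathcal N$ of the compact set $e(K)$.

Suppose that $x_j=f^j(x)$ lies in $\mathcal N$ for $j\le i$. Put $\epsilon=\operatorname{dist}(x,\Gamma)$ and $z_j=\pi(x_j)$. By (ii) and (iii), for a suitable constant $C$,

$$\|x_j-e(z_j)\|+\|z_{j+1}-G(z_j)\|\le\delta_j:=C\,(C\epsilon)^{2^{\lfloor j/2\rfloor}} .$$

Downward induction on $l$ gives

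$$\|G^{l-i}(z_i)-z_l\|\le\sum_{j\ge l}\Lambda^{j-l+1}\delta_j\qquad(0\le l\le i). \tag{15}$$

The right side is uniformly small when $\epsilon$ is small. As $l\to\infty$, it tends to $0$ faster than any geometric sequence. So if the whole orbit stays in $\mathcal N$, the limit

$$\Theta(x)=\lim_{i\to\infty}G^{-i}\big(\pi(f^i(x))\big)$$

exists, the convergence is uniform, and $\|G^l(\Theta(x))-z_l\|\to0$.

Let $x$ be close to $e(z)$. Then (15) with $l=0$ gives $z_i\in G^i(B)\subset K$ for as long as the orbit stays in $\mathcal N$. Hence $x_i$ is within $\delta_i$ of $e(K)$, and by induction the orbit never leaves $\mathcal N$. Thus a neighborhood of $e(z)$ lies in the Fatou set of $f$, and the diameters of its images tend to $0$. The same applies to each point $e(G^s(z))$, $s\ge0$.

Let $\Omega$ be the Fatou component of $f$ containing $e(z)$. By the identity theorem, every limit of the iterates on $\Omega$ is a constant in $e(K)$. So the images of each compact subset of $\Omega$ eventually remain in $\mathcal N$. Therefore $\Theta$ is defined and holomorphic on all of $\Omega$, and the maps $G^l\circ\Theta$ are locally uniformly bounded.

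Since $\Theta\circ e=\mathrm{id}$ wherever it is defined, $\Theta$ has rank two on $\Omega\cap\Gamma$. The set $\Omega'\subset\Omega$ where it has rank two is the complement of a proper analytic subset, so it is connected. Its image $\Theta(\Omega')$ is connected and open, and it lies in the Fatou set of $G$. It contains $z$, and hence is contained in $U$.

If $e(G^s(z))\in\Omega$, it follows that $G^s(z)\in U$, which forces $s=0$. Applying this argument to each $G^j(U)$ shows that the points $f^j(e(z))$ lie in pairwise distinct Fatou components of $f$.

Finally, suppose that $M$ has a jump. All intermediate runs are then defined near $e(K)$, so the orbit of $e(z)$ under $M_H$ lies in the Fatou set of $M_H$. That set is contained in the Fatou set of $f$. Each of its components can therefore contain at most one of the points $f^j(e(z))$. If the orbit under $M_H$ visited a component twice, the diameters of the images of that component's compact subsets would tend to $0$, and the two visits would have the same clock phase. They would be $sL$ steps apart for some $s\ge1$. Replacing $f^i$ in the definition of $\Theta$ by the iterates of $M_H$ that return to $\Sigma$, the preceding argument would again place $z$ and $G^s(z)$, up to a common iterate, in one Fatou component of $G$. This is impossible. In (a), the attracting cycles of $f$ belong to infinitely many attracting cycles of $M_H$. □

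## 5. Conclusions

We have shown that every scheme in the sense of Definition 1 reproduces the dynamics of every polynomial map on a superattracting invariant manifold of some quadratic system. No choice of weights, nodes or number of substeps gives general convergence on quadratic systems of all dimensions. For the Jarratt-like family (2), a single system in 45 unknowns has an attracting cycle for all members at once.

Scalar basins can therefore compare such methods on scalar equations, but they cannot certify stability on systems, even in degree two. The least dimension in which a given scheme fails, and the size of the set of systems on which it fails, are not determined here.
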